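\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\HH{\mathcal{H}}
\def\PP{\mathcal{P}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bC{\mathbf{C}}
\def\bc{\mathbf{c}}
\DeclareMathOperator{\Ein}{Ein}
\DeclareMathOperator{\tr}{tr}

\title[Landmark vector diffusion maps at high frequency]{Landmark Vector Diffusion Maps at Frequency $k$ on the Sphere: A Sharp Threshold at $3k$ Random Landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Landmark accelerated vector diffusion maps (LA-VDM) transport vectors through a small set of landmarks, and the existing analysis treats the holonomy of this detour as a small error. We study a regime in which it is of order one: the frequency-$k$ connection on the sphere, with a Gaussian bandwidth $\epsilon\asymp1/k$. At $\epsilon=4/k$, and for any normalization with $\alpha<1$, LA-VDM recovers the $(2k+1)$-dimensional leading eigenspace from $m$ random landmarks if $\lim m/k>3$, and fails if $2<\lim m/k<3$. A relative change of $k^{-a}$ in the bandwidth, $0<a\le1$, moves the threshold to $2+1/a$. After a fixed relative change, no constant oversampling factor suffices. The proof rests on a sharp sampling theorem: the lower frame bound of $fN$ random points for holomorphic sections of degree $N$ is $N^{-1/(f-1)+o(1)}$ for every $f>1$.
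\end{abstract}

\maketitle

\section{Introduction}

In many datasets two samples can be compared only after one of them is rotated. For example, projection images in cryo-electron microscopy are indexed by viewing directions in $S^2$, and the angle that aligns two nearby images approximates parallel transport on $S^2$. Vector diffusion maps (VDM) \cite{SiW} extract the viewing geometry from the leading eigenspace of a matrix built from these angles \cite{HS}. The multi-frequency version \cite{FZ,FGZ} multiplies every angle by an integer $k$. Its leading eigenspace has dimension $2k+1$ and resolves directions at the scale $k^{-1/2}$.

To reduce the cost of VDM, Tsui, Wu, Wu and Yeh \cite{LA} introduced LA-VDM, which follows the scalar algorithm ROSELAND \cite{ShW} in routing each diffusion step through $m$ landmarks. Their main geometric concern is that a detour through a landmark changes the transported vector. For a fixed connection this change vanishes with the bandwidth $\epsilon$. At frequency $k$ it is a rotation by $k$ times the area of a triangle, so it is of order one at the natural bandwidth $\epsilon\asymp1/k$. This suggests a question. \emph{How many landmarks does LA-VDM need when the holonomy of the detour is not small?}

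Existing results do not answer it. The variance bound of \cite{LA} concerns a fixed bundle, and its hypothesis would read $m\gg k^3\log n$ here, where $n$ is the number of data points. Matrix concentration, the usual tool for sampling a space of dimension $2k+1$, needs at least order $k\log k$ random points \cite{CDL,Tr}. Carefully placed points can sample the relevant space at any density above the critical one \cite{SeW,LO}, but random points of bounded density leave large holes.

We make two contributions. First, we find the threshold for random landmarks, as a function of the bandwidth, throughout the regime $\epsilon\asymp1/k$ (Theorem \ref{thm:main}). Its smallest value is $3k$, attained at $\epsilon=4/k$. At this bandwidth the oscillating phases make the kernel almost of finite rank, and a bounded average number of landmarks per kernel neighborhood gives an error that tends to zero.

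Second, we determine the exponent of the least singular value in the underlying sampling problem, for every oversampling factor $f>1$ (Theorem \ref{thm:min}). The closest earlier work is in physics. Extending Wegner \cite{We}, Br\'ezin, Gross and Itzykson \cite{BGI} computed by supersymmetry the density of states of the lowest Landau level with Poisson point impurities in the infinite plane. See \cite{KP} for a rigorous treatment and \cite{CLP} for the related completeness problem. That density behaves like $\lambda^{f-2}$ near zero, which predicts our exponent, and Lemma \ref{lem:identity} is a finite-dimensional form of their dimensional reduction. A limiting density does not control the smallest eigenvalue of a finite system, however, and it is this eigenvalue that decides whether LA-VDM succeeds. To our knowledge both theorems are new.

Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:results} states the model and the results. Section \ref{sec:background} collects the geometric background, and Section \ref{sec:proof} gives the proofs.

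\section{LA-VDM at Frequency $k$}\label{sec:alg}

We identify $SO(2)$ with the unit complex numbers and work with complex matrices in place of real matrices with $2\times2$ blocks. Let $dV$ be the uniform probability measure on $S^2\subset\mathbb R^3$, and let $\Omega(x,y)$ be parallel transport from $y$ to $x$ along the shortest geodesic. Set
\[
N=2k,\qquad t(x,y)=\tfrac14|x-y|^2,\qquad s=Nt,\qquad K(x,y)=e^{-|x-y|^2/\epsilon}.
\]
The cap $\{t(x,\cdot)\le t_0\}$ has measure $t_0$.

\subsection{Review of VDM}

Give sections of $(TS^2)^{\otimes k}$ the norm $\|\phi\|^2=(N+1)\int|\phi|^2dV$. Up to a constant factor, the VDM operator at frequency $k$ is
\[
T\phi(x)=(N+1)\int K(x,y)\,\Omega(x,y)^k\phi(y)\,dV(y).
\]
It acts by a scalar $\lambda_j$ on the $j$-th eigenspace $\HH_j$ of the connection Laplacian, which has dimension $N+1+2j$. The target is $\HH_0$. Its reproducing kernel is $(1-t)^k\Omega^k$, and the inner products of the corresponding VDM embedding are proportional to $(1-t)^{2k}$.

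\subsection{The landmark algorithm}

Take data $\X=\{x_i\}_{i=1}^n$, landmarks $\Z=\{z_l\}_{l=1}^m$ and $\alpha,\beta\in[0,1]$. Put $\mathbf W_{il}=K(x_i,z_l)$ and $\mathbf S_{il}=\mathbf W_{il}\Omega(x_i,z_l)^k$. The two-stage normalization of \cite{LA} is
\begin{gather*}
\mathbf D_\Z=\operatorname{diag}(\mathbf W^\top\mathbf W\mathbf 1),\qquad
\mathbf W_\beta=\mathbf W\mathbf D_\Z^{-\beta}\mathbf W^\top,\\
\mathbf D_\X=\operatorname{diag}(\mathbf W_\beta\mathbf 1),\qquad
\mathbf D_{\beta,\alpha}=\operatorname{diag}(\mathbf D_\X^{-\alpha}\mathbf W_\beta\mathbf D_\X^{-\alpha}\mathbf 1).
\end{gather*}
LA-VDM computes the singular value decomposition of
\[
\bB=\bA\mathbf S\bC,\qquad \bA=\mathbf D_{\beta,\alpha}^{-1/2}\mathbf D_\X^{-\alpha},\qquad \bC=\mathbf D_\Z^{-\beta/2}.
\]

\subsection{Relation to VDM}

When $m\asymp k$ the degrees do not concentrate, so the known row scaling must be removed before comparing with VDM. Let $r=2k+1$ and define
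\[
\U=\bA^{-1}\operatorname{span}\{\text{first $r$ left singular vectors of }\bB\}\subset\mathbb C^n .
\]
Let $\mathbf P$ be the orthogonal projection onto $\U$, and let $\Theta$ be the largest principal angle between $\U$ and $\HH_0|_\X$. Since $T$ is scalar on $\HH_0$, the embedding requires only an orthonormal basis of $\U$. Computing one does not increase the cost $O(nm^2)$.

\section{Asymptotic Behavior of LA-VDM at High Frequency}\label{sec:results}

\subsection{Model and sampling scheme}

All limits are taken as $k\to\infty$, and ``with high probability'' means with probability tending to one.

\begin{assumption}\label{asp}
\begin{enumerate}
\item The data points and landmarks are independent and uniform on $S^2$.
\item $n\ge N^{1+\gamma}$ for a fixed $\gamma>0$, and $m/N\to f\in(1,\infty)$.
\item $k\epsilon$ stays in a compact subset of $(0,\infty)$. With
\[
\theta=\frac4{k\epsilon}-1,\qquad\delta=|\theta|+\frac1N,
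\]
we have $\delta=N^{-a+o(1)}$ for some $a\in[0,1]$.
\end{enumerate}
\end{assumption}

The exponent $a$ always exists along a subsequence. It equals $1$ if $\epsilon=4/k$, and it equals $0$ if $k\epsilon$ stays away from $4$. If $f$ were less than $1$, the rank of $\bB$ would be too small for recovery.

\subsection{Double parallel transport and the resonant bandwidth}

By the Gauss--Bonnet theorem, $\Omega(x,z)\Omega(z,y)$ and $\Omega(x,y)$ differ by a rotation through the area of the triangle $xzy$. This area is typically of order $\epsilon$. (The bound $O(\epsilon^{3/2})$ stated for an individual landmark in \cite[Lemma 3.3]{LA} is therefore too strong, and we do not use it.) When $k\epsilon\asymp1$ the phases cannot be expanded, and we keep them exactly. The starting point is the classical fact that a Gaussian of the right width is the kernel of the lowest Landau level in the plane. On the sphere it takes the following form.

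\begin{proposition}\label{prop:kernel}
Under Assumption \ref{asp}, there are $c,C>0$ such that for large $k$:
\begin{enumerate}
\item[(a)] $c\le\lambda_0\le C$ and $\sup_{j\ge1}|\lambda_j|\le(1-c)\lambda_0$;
\item[(b)] $|K-\lambda_0(1-t)^k|\le C\delta e^{-cs}$;
\item[(c)] $|\lambda_1|+|\lambda_2|\ge c\delta$.
\end{enumerate}
\end{proposition}

Thus $\HH_0$ is the leading eigenspace of VDM, and $\delta$ measures the size of the rest of the kernel.

\subsection{The least singular value}

The space $\HH_0$ is the space $\PP_N$ of holomorphic sections of degree $N$. Define the frame operator $H=H_N$ on $\PP_N$ by
\[
\langle Hu,u\rangle=\sum_{l=1}^m|u(z_l)|^2 .
\]
This definition and the next theorem apply to odd $N$ as well.

\begin{theorem}\label{thm:min}
Let $z_1,\dots,z_m$ be independent and uniform on $S^2$, with $m/N\to f\in(1,\infty)$. Then
\[
\frac{\log\lambda_{\min}(H)}{\log N}\longrightarrow-\frac1{f-1}\qquad\text{in probability.}
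\]
\end{theorem}

The largest empty cap would suggest the larger value $N^{-1/f}$. The proof exhibits a worse region, in which the landmarks are thinned just enough for a localized section to vanish at all of them.

\subsection{The landmark threshold}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{asp} holds, and fix $\alpha,\beta\in[0,1]$. There is $\eta>0$ such that the following hold with high probability.
\begin{enumerate}
\item[(i)] If $2a(f-1)>1$, then $\sin\Theta\le k^{-a+\frac1{2(f-1)}+o(1)}$, and
\[
\max_{i,i'}\Big|\frac nr\mathbf P_{ii'}-(1-t(x_i,x_{i'}))^k\,\Omega(x_i,x_{i'})^k\Big|=o(1).
\]
\item[(ii)] If $2a(f-1)<1$ and $\alpha<1$, then $\cos\Theta\le k^{-\eta}$.
\item[(iii)] If $a>0$, then all but at most $k^{1-\eta}$ of the principal angles between $\U$ and $\HH_0|_\X$ are at most $k^{-\eta}$.
\end{enumerate}
\end{theorem}

Part (i) recovers the inner products of the VDM embedding uniformly over all pairs of data points. Part (ii) says that below the threshold some eigenvector field is lost entirely. By (iii), only a vanishing fraction of them is lost if $a>0$.

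\begin{corollary}
Suppose Assumption \ref{asp} holds and $\alpha<1$. The following limits hold in probability.
\begin{enumerate}
\item If $\epsilon=4/k$ and $\lim m/k>3$, then $\Theta\to0$.
\item If $2<\lim m/k<3$, then $\Theta\to\pi/2$ for every bandwidth $\epsilon\asymp1/k$.
\item If $k\epsilon$ stays away from $4$, then $\Theta\to\pi/2$ for every $f\in(1,\infty)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The results concern the round sphere, uniform sampling and exact connections. We do not settle the critical case $2a(f-1)=1$, or part (ii) for $\alpha=1$.
\end{remark}

\appendix
\renewcommand{\thesection}{SI.\arabic{section}}

\section{Necessary geometric background}\label{sec:background}

We use the standard description of monopole harmonics \cite{WY,FGZ}. Fix a stereographic coordinate $w$ centered at any point, so that $dV=\pi^{-1}(1+|w|^2)^{-2}d^2w$. In the associated unitary frame, the elements of $\PP_N$ are
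\[
u=\frac{\tilde u(w)}{(1+|w|^2)^{N/2}},\qquad\tilde u(w)=\sum_{j=0}^Nu_jw^j,\qquad\|u\|^2=\sum_j\binom Nj^{-1}|u_j|^2 .
\]
Evaluation is given by $u(x)=\langle u,e_x\rangle$, where $\|e_x\|=1$ and $(N+1)\int e_xe_x^*\,dV=I$. Under $\PP_N\cong\operatorname{Sym}^N\mathbb C^2$, the vector $e_x$ is the $N$-th tensor power of a unit vector that does not depend on $N$. For $N=2k$, the projection onto $\HH_j$ has kernel $(N+1+2j)E_j$ with respect to $dV$, where
\begin{equation}\label{eq:E}
\begin{gathered}
E_0=(1-t)^k\Omega^k=\frac{(1+w\bar w')^N}{(1+|w|^2)^{N/2}(1+|w'|^2)^{N/2}},\qquad E_j=p_j(t)E_0,\\
t=\frac{|w-w'|^2}{(1+|w|^2)(1+|w'|^2)},\qquad p_j(t)={}_2F_1(-j,N+j+1;1;t).
\end{gathered}
\end{equation}
In particular $\lambda_j=(N+1)\int_0^1K\,(1-t)^kp_j\,dt$. For fixed $j$, the polynomial $p_j(s/N)$ converges coefficientwise to the Laguerre polynomial $L_j(s)$.

If there are more than $N$ distinct landmarks, $H$ is invertible, and we put
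\[
G(x)=G_N(x)=\langle H^{-1}e_x,e_x\rangle=\max\{|u(x)|^2:\langle Hu,u\rangle\le1\}.
\]
Adding landmarks decreases $G$. Let $\mu>0$, and apply the subharmonicity of $|\tilde u|^{2\mu}$ to the maximizer, in the coordinate centered at $x$. For every cap $D$ centered at $x$, this gives
\begin{equation}\label{eq:submean}
G(x)^\mu\int_D(1-t(x,\cdot))^{N\mu}\,dV\le\int_DG^\mu\,dV .
\end{equation}

\section{Proof of Main Theorems}\label{sec:proof}

\subsection{Some background material for the proof}

We write $U\lessapprox V$ if, for every fixed $\eta>0$, we have $U\le N^\eta V$ with high probability, uniformly in the free variables. We write $U\approx V$ if also $V\lessapprox U$. Chernoff's bound and a net of $O(N)$ points show that with high probability:
\begin{itemize}
\item[(C1)] every cap of measure $1/N$ contains $O(\log N)$ landmarks, and $s(x,\Z):=\min_ls(x,z_l)\le C\log N$ for all $x$;
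\item[(C2)] every cap of measure $1/N$ contains between $cn/N$ and $Cn/N$ data points.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
We have $K=e^{-(1+\theta)s/2}$. It suffices to argue along subsequences with $\theta\to\theta_0>-1$. By dominated convergence,
\[
\lambda_j\to\int_0^\infty e^{-(2+\theta_0)s/2}L_j(s)\,ds=\frac2{2+\theta_0}\Big(\frac{\theta_0}{2+\theta_0}\Big)^j .
\]
By Parseval's identity, $\sum_j\lambda_j^2\le(N+1)\int_0^1K^2dt\to(1+\theta_0)^{-1}$, which is the sum of the squares of these limits. The convergence therefore holds in $\ell^2$, and (a) follows. If $\theta_0\ne0$, then $\delta\asymp1$, and (b) and (c) follow too.

Suppose $\theta_0=0$. The inequality $0\le e^{-kt}-(1-t)^k\le kt^2e^{-kt}$ gives $|K-(1-t)^k|\le C\delta(1+s^2)e^{-s/4}$. Hence $\lambda_0=1+O(\delta)$ and (b) holds. Pass to a subsequence with $\theta/\delta\to b_1$ and $1/(N\delta)\to b_2$, so that $|b_1|+b_2=1$. For $j\ge1$ we have $\int_0^1(1-t)^Np_j\,dt=0$, and so
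\[
\frac{\lambda_j}\delta\to\int_0^\infty e^{-s}\Big(-\frac{b_1s}2+\frac{b_2s^2}4\Big)L_j(s)\,ds .
\]
The limits for $j=1,2$ are $b_1/2-b_2$ and $b_2/2$. They do not both vanish, which proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:min}: the lower bound}

Let
\[
\Ein(q)=\int_0^1(1-e^{-vq})\frac{dv}v ,
\]
and recall that $\Ein(q)\ge\log q$. Normalize Lebesgue measure on $\PP_N$ by $\int e^{-\|u\|^2}du=1$, and write $du=\pi^{-1}d^2u_0\,du'$ with $u'=(u_1,\dots,u_N)$. For a function $\psi$ on $S^2$, let $\mathcal T[\psi]=N\int\psi\,e_xe_x^*\,dV$, where the vectors $e_x$ are those of $\PP_{N-1}$.

The first lemma is proved by a deformation argument of Duistermaat--Heckman type \cite{DH}.

\begin{lemma}\label{lem:identity}
Let $f_1>0$, $g=f_1\Ein$ and $h(q)=qg'(q)$. For every $u_0\in\mathbb C$,
\begin{equation}\label{eq:identity}
\int\exp\Big(-\int(g+Nh)(|u|^2)\,dV\Big)\det\mathcal T\big[h'(|u|^2)\big]\,du'\le e^{-g(|u_0|^2)} .
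\end{equation}
\end{lemma}

\begin{proof}
We prove equality for $g(q)=\xi q+\tau f_1\Ein(q)$, with $\xi>0$ and $0\le\tau\le1$. The lemma then follows from Fatou's lemma as $\xi\to0$. For $\tau=0$ the left side is $\int e^{-\xi\|u\|^2}\xi^Ndu'=e^{-\xi|u_0|^2}$, as required.

Write $q=|u|^2=|\tilde u(w)|^2(1+|w|^2)^{-N}$. For $1\le j,l\le N$ define
\[
F_j=\int\frac{g'(q)\,\overline{\tilde u(w)}\,w^j}{\pi|w|^2(1+|w|^2)^{N+1}}\,d^2w,\qquad
M_{jl}=\frac{\partial F_j}{\partial\bar u_l},\qquad\Phi=\sum_jju_jF_j .
\]
The integrals converge because $j\ge1$. The $F_j$ and their derivatives grow at most polynomially in $u'$. Differentiation gives
\[
M_{jl}=\int h'(q)\,\frac{w^{j-1}\bar w^{l-1}}{(1+|w|^2)^{N-1}}\,dV,
\]
so $\det M=c_N\det\mathcal T[h'(q)]$, where $c_N>0$ does not depend on $g$. Next,
\[
\frac{g'(q)\,\overline{\tilde u}\,w\,\partial_w\tilde u}{(1+|w|^2)^N}=w\,\partial_w[g(q)]+\frac{N|w|^2}{1+|w|^2}h(q),
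\]
and, in the sense of distributions,
\[
\partial_w\frac1{\pi\bar w(1+|w|^2)}=\delta_{w=0}-\frac1{\pi(1+|w|^2)^2}.
\]
An integration by parts therefore yields
\[
\Phi=-g(|u_0|^2)+\int(g+Nh)(q)\,dV\ \ge\ \xi\|u\|^2-g(|u_0|^2).
\]

It remains to show that $\int e^{-\Phi}\det M\,du'$ does not depend on $\tau$. Let $M^{jl}$ be the cofactor of $M_{jl}$. Piola's identity states that $\sum_l\partial_{\bar u_l}M^{jl}=0$. Since $\partial_{\bar u_l}\Phi=\sum_iiu_iM_{il}$, we also have $\sum_lM^{jl}\partial_{\bar u_l}\Phi=ju_j\det M$. Hence
\[
\partial_\tau\big(e^{-\Phi}\det M\big)=\sum_l\partial_{\bar u_l}\Big(e^{-\Phi}\sum_jM^{jl}\,\partial_\tau F_j\Big).
\]
The right side integrates to zero, because $e^{-\Phi}$ has Gaussian decay.
\end{proof}

The determinant in \eqref{eq:identity} is taken on $\PP_{N-1}$, and the exponent contains an unwanted term $\int g(|u|^2)\,dV$. The next two lemmas deal with these defects.

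\begin{lemma}\label{lem:det}
For any $m>N$ distinct points, $\det H_{N-1}\ge\frac{N+1}m\det H_N$.
\end{lemma}

\begin{proof}
The partial trace $\mathcal E$ over one tensor factor is positive and preserves traces. It maps $e_xe_x^*$ in degree $N$ to $e_xe_x^*$ in degree $N-1$. Thus $\mathcal E(H_N)=H_{N-1}$ and $\mathcal E(I)=\frac{N+1}NI$.

Let $(\ell_j,\phi_j)$ and $(\ell_i',\psi_i)$ be orthonormal eigensystems of $H_N$ and $H_{N-1}$, and put $\pi_{ij}=\langle\mathcal E(\phi_j\phi_j^*)\psi_i,\psi_i\rangle\ge0$. Then $\ell_i'=\sum_j\pi_{ij}\ell_j$, $\sum_i\pi_{ij}=1$ and $\sum_j\pi_{ij}=\frac{N+1}N$. By concavity, $\log\ell_i'\ge\frac N{N+1}\sum_j\pi_{ij}\log\ell_j$. Summing over $i$ gives $\det H_{N-1}\ge(\det H_N)^{N/(N+1)}$. Finally, $(\det H_N)^{1/(N+1)}\le\tr H_N/(N+1)=m/(N+1)$.
\end{proof}

\begin{lemma}\label{lem:log}
If $m/N\to f>1$, then $\int\log(1+G)\,dV\le(\log N)^{2/3}$ with high probability.
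\end{lemma}

\begin{proof}
Cut $S^2$ along parallels and then meridians into cells of measures $n_i/(N+1)$, with integers $n_i\asymp\log^2N$, so that $t\le C\log^2N/N$ within each cell. Fix $1<f'<f$ and let $m'=\lceil f'N\rceil$. With high probability, every cell contains at least $n_i$ of the first $m'$ landmarks. Condition on the cell labels and keep the first $n_i$ points in each cell. This gives $N+1$ independent points $y_p$ whose laws add up to $(N+1)\,dV$.

By the Vandermonde formula, their frame operator $H^\circ$ satisfies
\[
\log\det H^\circ=\sum_{j=0}^N\log\binom Nj+\sum_{p<p'}\log t(y_p,y_{p'}).
\]
By Stirling's formula, the first sum is $\frac12N^2-\frac12N\log N+O(N)$. Let $y_p'$ be an independent copy of $y_p$. Since $\int\log t(x,\cdot)\,dV=-1$, the second sum has mean
\[
-\tfrac12(N+1)^2-\tfrac12\sum_p\mathbb E\log t(y_p,y_p')\ge-\tfrac12N^2+\tfrac12N\log N-N\log\log N-O(N).
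\]
Also $\det H^\circ\le1$, by Hadamard's inequality. Markov's inequality now gives $\log\det H^\circ\ge-N\sqrt{\log N}$ with high probability.

Condition on the first $m'$ landmarks, and suppose this bound holds. Let $H^{(i)}$ and $G^{(i)}$ be formed from the first $i$ landmarks. Then $H^{(m')}\succeq H^\circ$, $\log\det H^{(m)}\le CN$ and
\[
\det H^{(i+1)}=\big(1+G^{(i)}(z_{i+1})\big)\det H^{(i)} .
\]
Since $G\le G^{(i)}$, taking logarithms and conditional expectations gives
\[
(m-m')\,\mathbb E\int\log(1+G)\,dV\le CN+N\sqrt{\log N}.
\]
Apply Markov's inequality once more.
\end{proof}

\begin{proposition}\label{prop:moment}
If $m/N\to f$ and $0<\mu<f-1$, then $\int G^\mu dV\lessapprox1$.
\end{proposition}

\begin{proof}
Fix $1+\mu<f_1<f$. By monotonicity, we may replace $\Z$ by a Poisson process of intensity $f_1N\,dV$. Lemma \ref{lem:log} holds for this process, again by monotonicity.

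With $g=f_1\Ein$ we have $h(q)=f_1(1-e^{-q})$. Expand $\det H_{N-1}$ over the $N$-point subsets of $\Z$ by the Cauchy--Binet formula. The Mecke formula and the integral form of Cauchy--Binet then give, for fixed $u$,
\[
\mathbb E\big[e^{-\langle Hu,u\rangle}\det H_{N-1}\big]=\exp\Big(-N\int h(|u|^2)\,dV\Big)\det\mathcal T\big[h'(|u|^2)\big].
\]
Put $Y(u)=\int\Ein(|u|^2)\,dV$, and apply Lemma \ref{lem:identity} in the coordinate centered at $x$. We obtain
\begin{equation}\label{eq:weighted}
\mathbb E\Big[\det H_{N-1}\int|u(x)|^{2\mu}e^{-f_1Y(u)-\langle Hu,u\rangle}du\Big]\le\int_0^\infty q^\mu e^{-f_1\Ein(q)}dq .
\end{equation}
The right side is finite because $f_1>1+\mu$, and it does not depend on $N$.

Given $\Z$ with $|\Z|>N$, let $u$ have the Gaussian law $\det H\,e^{-\langle Hu,u\rangle}du$. Then $|u(x)|^2$ is exponential with mean $G(x)$. The definition of $\Ein$ shows that $Y(u)$ has mean $\Lambda:=\int\log(1+G)\,dV$. The events $\{Y\le4\Lambda\}$ and $\{|u(x)|^2\ge G(x)/2\}$ have probabilities at least $3/4$ and $1/2$, so their intersection has probability at least $1/4$. Use this and Lemma \ref{lem:det} in \eqref{eq:weighted}, and integrate over $x$:
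\[
\mathbb E\Big[\mathbf 1_{|\Z|>N}\,\frac{N+1}{|\Z|}\,e^{-4f_1\Lambda}\int G^\mu dV\Big]\le C .
\]
With high probability $N<|\Z|\le2f_1N$ and $\Lambda\le(\log N)^{2/3}$. Markov's inequality completes the proof.
\end{proof}

To prove the lower bound, let $N'=\lceil(1+\eta)N\rceil$ with $\eta>0$ small, and take $0<\mu<f/(1+\eta)-1$. Proposition \ref{prop:moment} and \eqref{eq:submean} with $D=S^2$ give $\sup G_{N'}\lessapprox N^{1/\mu}$. Given $u\in\PP_N$ and $x\in S^2$, use the coordinate centered at $x$ to regard $\tilde u$ as an element of $\PP_{N'}$. This yields
\[
|u(x)|^2\le G_{N'}(x)\sum_l|u(z_l)|^2(1-t(x,z_l))^{N'-N}.
\]
Integrating over $x$, we get
\[
\|u\|^2\le\frac{N+1}{N'-N+1}\,\sup G_{N'}\,\langle Hu,u\rangle .
\]
Since $\mu$ can be taken arbitrarily close to $f-1$, we conclude that $\lambda_{\min}(H)\gtrapprox N^{-1/(f-1)}$. \qed

\subsection{Proof of Theorem \ref{thm:min}: the upper bound}

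The upper bound follows from (a) below, since $\|u\|\ge|u(y)|$. Part (b) will control the normalization in LA-VDM.

\begin{proposition}\label{prop:bad}
Let $m/N\to f>1$ and $0<\eta<1$. With high probability there are $y\in S^2$ and $u\in\PP_N$ such that $|u(y)|=1$ and
\begin{enumerate}
\item[(a)] $\langle Hu,u\rangle\le N^{-(1-\eta)/(f-1)+o(1)}$;
\item[(b)] $|u(x)|^2e^{s(x,\Z)}$ is at most $N^{o(1)}$ everywhere, and at most $N^{-10}$ when $s(x,y)\ge C\log N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $L=(1-\eta)f(f-1)^{-2}\log N$. Around a point $y$, use the coordinate $\zeta=w\sqrt{N/L}$ and the cap $D=\{|\zeta|\le1\}$. Define measures on the unit disc by
\[
d\nu=\frac f\pi|\zeta|^{2f-2}d^2\zeta,\qquad\nu_N=\frac1L\sum_{\zeta_l\in D}\delta_{\zeta_l},
\]
where the $\zeta_l$ are the coordinates of the landmarks. The measure $\nu$ has mass one, and $\int\log|\zeta|^2d\nu=-1/f$. Call $D$ \emph{thin} if $\nu_N$ is within $\varepsilon_N$ of $\nu$ in bounded Lipschitz distance and $|\int\log|\zeta|^2d\nu_N+1/f|\le\varepsilon_N$. By the law of large numbers, we can choose $\varepsilon_N\to0$ so that a Poisson process of intensity $L\nu$ makes $D$ thin with probability at least $1/2$.

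First take a uniform Poisson process with mean $m-N^{2/3}$. Its intensity on $D$ is $(f+o(1))L\,d^2\zeta/\pi$. On thin configurations, the log-likelihood ratio of intensity $L\nu$ with respect to this one is
\[
(f-1)\sum_{\zeta_l\in D}\log|\zeta_l|^2+(f-1)L+o(L)=\frac{(f-1)^2}fL+o(L).
\]
So $D$ is thin with probability at least $N^{-1+\eta-o(1)}$. There are $cN/\log N$ disjoint such caps, and by independence one of them is thin with high probability. With high probability we reach exactly $m$ points by adding $O(N^{2/3})$ independent points, all of which miss this cap.

In the thin cap, set $\tilde u=\prod_{\zeta_l\in D}(1-\zeta/\zeta_l)$, a polynomial of degree $(1+o(1))L$. Then
\[
\frac1L\log|\tilde u(\zeta)|^2=\int\log|\zeta-\zeta'|^2\,d\nu_N(\zeta')+\frac1f+o(1).
\]
Truncate the logarithm from below, pass to the limit, and then remove the truncation, using that $\nu$ has bounded density. This bounds the integral above by the same integral against $\nu$, up to $o(1)$, uniformly for bounded $\zeta$. Put $\rho=|\zeta|^2$. By Jensen's formula, uniformly for $\rho\le\rho_0$,
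\begin{equation}\label{eq:profile}
\frac1L\log|u|^2\le\varphi(\rho)+o(1),\qquad
\varphi(\rho)=\begin{cases}\rho^f/f-\rho,&\rho\le1,\\ 1/f+\log\rho-\rho,&\rho\ge1.\end{cases}
\end{equation}
For $\rho\ge\rho_0\ge3$ we have $|u|^2\le(C\rho)^{2L}(1+L\rho/N)^{-N}$, and the right side decreases in $\rho$. For a large enough constant $\rho_0$, it is smaller than any prescribed power of $1/N$.

The section $u$ vanishes at the landmarks in $D$. By (C1), only $N^{o(1)}$ landmarks have $1<\rho\le\rho_0$, and there $\varphi\le-(f-1)/f$. This proves (a).

Since $\nu$ has full support in the disc, $s(x,\Z)\le L\big((\sqrt\rho-1)_++o(1)\big)^2$. Moreover $\varphi(\rho)+(\sqrt\rho-1)_+^2\le0$ for all $\rho$. Together with \eqref{eq:profile}, this proves (b) for $\rho\le\rho_0$. For $\rho\ge\rho_0$, use the bound $e^{s(x,\Z)}\le N^C$ from (C1).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\|\phi\|_\X^2=\frac{N+1}n\sum_i|\phi(x_i)|^2$. For $\bc\in\mathbb C^m$, define the sections
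\[
S\bc=\sum_lK(\cdot,z_l)\Omega(\cdot,z_l)^kc_l,\qquad S_j\bc=\sum_lE_j(\cdot,z_l)c_l,\qquad R=S-\lambda_0S_0 .
\]
Then $H=S_0S_0^*$, and the projection of $S\bc$ onto $\HH_j$ is $\lambda_j\frac{N+1+2j}{N+1}S_j\bc$. In particular $R\bc\perp\HH_0$.

Any $r$ columns of $S$ are linearly independent, because their projections onto $\HH_0$ are. They are real analytic away from finitely many points, so $\mathbf S$ has rank at least $r$ almost surely. Thus $\U=(S\bC\V)|_\X$, where $\V$ is spanned by the first $r$ right singular vectors of $\bB$.

By (C1), (C2) and the Schur test, we have the following bound for any $\kappa\ge N^{-C}$.
\begin{itemize}
\item[(C3)] Suppose a kernel on $S^2\times\Z$ has modulus $\lessapprox\kappa$ for $s\le\log^2N$, and is smaller than every power of $1/N$ elsewhere. Then it has norm $\lessapprox\kappa$ as a map from $\mathbb C^m$ to each of $\|\cdot\|$, $\|\cdot\|_\X$ and the supremum norm.
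\end{itemize}
This applies to $S_1$ and $S_2$ with $\kappa=1$, and to $R$ with $\kappa=\delta$.

\begin{lemma}\label{lem:weights}
Let $d(x)=\sum_lK(x,z_l)$. After multiplying $\bA$ and $\bC$ by positive scalars, $\bC_{ll}\approx1$ and $\bA_{ii}\approx d(x_i)^{-(1+\alpha)/2}$. In particular $1\lessapprox\bA_{ii}\lessapprox1/d(x_i)\le N^C$.
\end{lemma}

\begin{proof}
By (C1), $N^{-C}\le d\le C\log N$. By (C2), $\sum_i\mathbf W_{il}$ and $\sum_i\mathbf W_{il}^2$ are both of order $n/N$. Since $d(x_i)\ge\mathbf W_{il}$, we get $(\mathbf D_\Z)_{ll}=\sum_i\mathbf W_{il}d(x_i)\approx n/N$. Up to a scalar, therefore, $(\mathbf D_\X)_{ii}\approx d(x_i)$.

Next, $\sum_i\mathbf W_{il}d(x_i)^{-\alpha}\approx n/N$. The lower bound follows from $d\le C\log N$. For the upper bound, every term is at most $1$, and the terms with $s>\log^2N$ are negligible. Up to a scalar, we obtain $(\mathbf D_{\beta,\alpha})_{ii}\approx d(x_i)^{1-\alpha}$, and the lemma follows.
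\end{proof}

\begin{lemma}\label{lem:quad}
With high probability, every $\phi=u+\delta^{-1}R\bc$ with $u\in\HH_0$ satisfies
\[
\big|\|\phi\|_\X^2-\|\phi\|^2\big|\le N^{-\gamma/3}\big(\|u\|^2+\|\bc\|^2\big).
\]
Consequently, the orthogonal projection $\Pi$ of $\mathbb C^n$ onto $\HH_0|_\X$ satisfies $\|\Pi R\bc\|_\X\le2\delta N^{-\gamma/3}\|\bc\|$.
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality \cite{Tr}. Consider a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $M_1$, and suppose its mean has norm at most $M_2$. The sum deviates from its mean by more than $\tau$ with probability at most $2p\exp(-\tau^2/(2M_1(M_2+\tau)))$.

Given $\Z$, the form $\|\phi\|_\X^2$ in $(u,\bc)$ is such a sum, with mean $\|\phi\|^2$ and $p=O(N)$. By (C3), $M_1\lessapprox N^{-\gamma}$ and $M_2\lessapprox1$. This proves the first claim. The second follows by polarization, since $\langle R\bc,u\rangle=0$.
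\end{proof}

\begin{lemma}\label{lem:triple}
With high probability there is a unit vector $\bc\in\ker S_0$ with $\|R\bc\|\gtrapprox\delta$.
\end{lemma}

\begin{proof}
Split $\Z$ into its first $\lceil f'N\rceil$ points $\Z'$, where $1<f'<f$, and the rest $\Z''$. Fix $0<\eta<1/6$ and put $\varrho=N^{-\eta}$. Around a point $y$, use the coordinate $\zeta=\sqrt Nw$. With probability at least $c\varrho^6$, the set $\Z''$ contains points $\zeta_1,\zeta_2,\zeta_3$ with $|\zeta_p-\varrho e^{2\pi ip/3}|\le\varrho/10$. Poissonizing and using $cN$ disjoint caps, we find such a center $y$ with high probability, as a function of $\Z''$ alone.

Let $H'$ and $G'$ be formed from $\Z'$. The law of $\Z'$ is rotation invariant and independent of $y$, so we may treat $y$ as uniform when estimating $G'$ near $y$. Proposition \ref{prop:moment} and Markov's inequality give $N\int_{s(\cdot,y)\le4}(G')^\mu dV\lessapprox1$ for a small $\mu>0$. By \eqref{eq:submean}, $G'\lessapprox1$ on $\{|\zeta|\le1\}$.

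Choose a unit vector $v\in\mathbb C^3$ with $\sum v_p=\sum v_p\bar\zeta_p=0$. The matrix with rows $(1)$, $(\bar\zeta_p/\varrho)$ and $(\zeta_p/\varrho)$ is close to the $3\times3$ Fourier matrix, so $|\sum v_p\zeta_p|\ge c\varrho$. Let $\bc''$ have entries $v_p(1+|\zeta_p|^2/N)^{N/2}$ at these three landmarks and vanish elsewhere. By Taylor's theorem, for every $u\in\HH_0$,
\[
|\langle u,S_0\bc''\rangle|=\Big|\sum_p\bar v_p\tilde u(\zeta_p)\Big|\le C\varrho^2\sup_{|\zeta|\le1}|u|\lessapprox\varrho^2\langle H'u,u\rangle^{1/2}.
\]
By duality there is $\bc'$ supported on $\Z'$ with $S_0\bc'=S_0\bc''$ and $\|\bc'\|\lessapprox\varrho^2$.

For $j=1,2$, put $j_N=j(N+j+1)/N$. By \eqref{eq:E},
\begin{align*}
\frac{N+1+2j}{N+1}\|S_j\bc''\|^2&=\sum_{p,p'}\bar v_pv_{p'}\big(1+\zeta_p\bar\zeta_{p'}-j_N|\zeta_p-\zeta_{p'}|^2\big)+O(\varrho^4)\\
&=j_N\Big|\sum_pv_p\zeta_p\Big|^2+O(\varrho^4).
\end{align*}
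Hence $\bc=\bc''-\bc'$ lies in $\ker S_0$, has norm $1+o(1)$, and satisfies $\|S_j\bc\|\ge c\varrho$ for $j=1,2$. Proposition \ref{prop:kernel}(c) gives $\|R\bc\|\ge c\delta N^{-\eta}$, and $\eta$ can be arbitrarily small.
\end{proof}

By Lemma \ref{lem:weights}, replacing $S,S_0,R$ by $S\bC,S_0\bC,R\bC$ changes all the preceding estimates only by factors $N^{o(1)}$. We may therefore take $\bC=I$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\bB=\bA S$, with $\|\cdot\|_\X$ on the range.

If $a>0$ and $s\le\log^2N$, then $\lambda_0(1-t)^k/K=1+O(\delta\log^4N)$. Since $K(x_i,z_l)\le d(x_i)$, we obtain, for $s(x_i,z_l)\le\log^2N$,
\begin{equation}\label{eq:entries}
|(\bA R)_{il}|\lessapprox\delta\,d(x_i)^{(1-\alpha)/2}\quad(a>0),\qquad
|(\bA S)_{il}|\lessapprox\delta\,d(x_i)^{(1-\alpha)/2}\quad(a=0).
\end{equation}
The second bound uses $\delta\approx1$. The remaining entries are smaller than every power of $1/N$.

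\begin{proof}[Proof of (i) and (iii)]
Here $a>0$, so $\|\bA R\|\lessapprox\delta$ by \eqref{eq:entries} and (C3). Fix $0<b<a$, and let $J$ be the number of eigenvalues of $H$ below $N^{-2b}$. By Lemmas \ref{lem:weights} and \ref{lem:quad}, the $(r-J)$-th singular value of $\bA S_0$ is $\gtrapprox N^{-b}$. Weyl's inequality gives $\sigma_{r-J}\gtrapprox N^{-b}$.

Let $Q$ be the orthogonal projection onto $\ker S_0$, so that $\|\bB Q\|=\|\bA RQ\|\lessapprox\delta$. A vector $\bc$ in the span of the first $r-J$ right singular vectors has the form $\bB^*\phi$ with $\|\phi\|_\X\le\|\bc\|/\sigma_{r-J}$. Hence $\|Q\bc\|=o(\|\bc\|)$. Require also that $\bc$ be orthogonal to the $J$ right singular vectors of $S_0$ with singular values in $(0,N^{-b})$. On the resulting subspace of $\V$, of dimension at least $r-2J$,
\begin{equation}\label{eq:graph}
\|S_0\bc\|\ge\tfrac12N^{-b}\|\bc\|,\qquad\|R\bc\|_\X+\sup|R\bc|\lessapprox N^{b-a}\|S_0\bc\| .
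\end{equation}
By Lemma \ref{lem:quad} and the min-max principle, at least $r-2J$ principal angles have sine $\lessapprox N^{b-a}$.

For (iii), take $b=a/2$ and $0<\mu<\min(1,f-1)$. Jensen's inequality and Proposition \ref{prop:moment} give
\[
JN^{2b\mu}\le\tr H^{-\mu}\le(N+1)\int G^\mu dV\lessapprox N .
\]
Thus $J\lessapprox N^{1-a\mu}$, which proves (iii).

For (i), take any $b$ with $\frac1{2(f-1)}<b<a$. Then $J=0$ by Theorem \ref{thm:min}, and the bound on $\sin\Theta$ follows. By \eqref{eq:graph}, the rule $\lambda_0S_0\bc\mapsto(S\bc)|_\X$, for $\bc\in\V$, defines a bijection $F:\HH_0\to\U$. It satisfies $F^*F=I+o(1)$ and $(Fu)(x_i)=\langle u,e_i'\rangle$, where $\max_i\|e_i'-e_{x_i}\|=o(1)$. Therefore
\[
\frac nr\mathbf P_{ii'}=\langle(F^*F)^{-1}e_{i'}',e_i'\rangle=E_0(x_i,x_{i'})+o(1)
\]
uniformly in $i$ and $i'$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose $0<b<\gamma/3$ with $a+b<\frac1{2(f-1)}$, and then choose $0<\eta<b(1-\alpha)/8$. We work on the high-probability events above, assume $\cos\Theta\ge N^{-\eta}$, and derive a contradiction.

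First we bound $\sigma_{r+1}$ from below. Take $\bc$ from Lemma \ref{lem:triple}, so that $S\bc=R\bc$. By Lemma \ref{lem:quad},
\[
\operatorname{dist}_\X(S\bc,\U)\ge\cos\Theta\,\|(I-\Pi)R\bc\|_\X-\|\Pi R\bc\|_\X\gtrapprox\delta N^{-\eta}.
\]
On the other hand, $\operatorname{dist}_\X(\bB\bc,\bA\U)\le\sigma_{r+1}$ and $\|\bA^{-1}\|\lessapprox1$. Hence
\begin{equation}\label{eq:lower}
\sigma_{r+1}\gtrapprox\delta N^{-\eta}.
\end{equation}

Next we bound $\sigma_r$ from above. Proposition \ref{prop:bad}, with its parameter small enough, provides $u$ with $\|u\|\ge1$ and $\langle Hu,u\rangle^{1/2}\le\delta N^{-b}$. Since $\dim\V=\dim\HH_0$, there is a unit vector $\bc\in\V$ with $S_0\bc=\xi u$ for some scalar $\xi$, possibly zero. Then
\[
|\xi|\,\|u\|^2=|\langle\bc,S_0^*u\rangle|\le\delta N^{-b}.
\]
Lemma \ref{lem:quad} gives $\|\Pi S\bc\|_\X\lessapprox\delta N^{-b}$. Since $(S\bc)|_\X\in\U$, the assumption on $\Theta$ implies
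\begin{equation}\label{eq:small}
\|S\bc\|_\X+\|R\bc\|_\X\lessapprox\delta N^{\eta-b}.
\end{equation}

It remains to insert $\bA$, which is large where there are no landmarks. On the rows with $d(x_i)\ge N^{-b/2}$, we use $\bA_{ii}\lessapprox N^{b/2}$ and \eqref{eq:small}. On the other rows we use \eqref{eq:entries} and (C3). This shows that $\|\bA R\bc\|_\X$ if $a>0$, and $\|\bA S\bc\|_\X$ if $a=0$, is
\[
\lessapprox\delta N^{\eta-b/2}+\delta N^{-b(1-\alpha)/4}.
\]
If $a>0$, we must also bound $\bA S_0\bc=\xi\bA u$. In this case $\theta\to0$, so (C1) gives
\[
\bA_{ii}^2\lessapprox d(x_i)^{-2}\le e^{(1+\theta)s(x_i,\Z)}\lessapprox e^{s(x_i,\Z)} .
\]
By Proposition \ref{prop:bad}(b) and (C2), $\|\bA u\|_\X\lessapprox1$, and so $\|\bA S_0\bc\|_\X\lessapprox\delta N^{-b}$. In both cases,
\[
\sigma_r\le\|\bB\bc\|_\X\lessapprox\delta N^{\eta-b(1-\alpha)/4}.
\]
Since $2\eta<b(1-\alpha)/4$ and $\sigma_{r+1}\le\sigma_r$, this contradicts \eqref{eq:lower}.
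\end{proof}

\end{document}
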